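# How Versatile Is the Versatile Query Set? Exact Limits on What Prior Tasks Can Do in Meta-VBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-VBO optimizes a risk measure by letting prior tasks choose each query from a *versatile query set* (V-set). Every choice is known to be safe. We ask how much the choice can change at all. On a finite domain, we find the limiting allocation for *value-at-risk* (VaR) and *conditional VaR* (CVaR). For a fixed task it is the same for every way of choosing, so prior tasks have no first-order effect on the regret. When the gaps are comparable to the confidence widths, the choice matters. Under the recommended hyperparameters it multiplies the regret by a factor between $c_\star\approx0.79$ and $9$, and both constants are sharp. The factor $9$ is approached by a *perfect* prior task, which turns the algorithm into successive elimination. On continuous domains with Matérn kernels and no environmental variable, we prove that all choices share one query density and one limiting confidence band. In both settings the upper bound on a fixed task becomes flat. Hence, the band left by a long run does not reveal the local maximizers that meta-VBO is designed to transfer.

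## 1 Introduction

In *Bayesian optimization* (BO) of risk measures, V-UCB and CV-UCB query the decision with the largest upper confidence bound (Nguyen et al., 2021b;a). Meta-VBO (Nguyen et al., 2024) enlarges this option to the V-set and lets prior tasks vote among its members. Under the recommended hyperparameters, its regret bound is twice the prior-free bound, whatever the votes. A ratio of upper bounds, however, leaves the effect of the votes unknown. How much can the best prior task gain? How much can the worst one lose, and which task is the worst?

The closest exact results concern a single prescribed rule. Kalvit and Zeevi (2021) and Han et al. (2024) determine the allocation of UCB on independent arms. We borrow their scaling of the gaps and their comparison with a noiseless flow. Garivier et al. (2016) show that committing to an arm costs a constant factor, and Degenne et al. (2019) study the tension between UCB and identifying the best arm. On continuous domains, Shekhar and Javidi (2022) give instance-dependent regret bounds, and Wang and Zhang (2026) construct horizon-dependent instances on which GP-UCB is not minimax optimal. None of these works treats a set-valued rule or the environment queries that a risk measure needs.

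There are two obstacles. **First**, both the decision and the environment are chosen from sets, so there is no index whose equalization determines the allocation. **Second**, on a continuous domain, nearby queries can shrink the interval of an input after it has left the V-set.

In Sec. 3.1, we show that the environment queries follow a forced profile and deduce the exact regret on a fixed task. In Sec. 3.2, we find the sharp range of the effect of prior tasks when the gaps are small. Sec. 3.3 overcomes the second obstacle with a sharp local bound on the information gain. Sec. 3.4 describes what a finished run passes on to later tasks.

## 2 Preliminary

### 2.1 BO of Risk Measures

In round $t$, we query $(x_t,z_t)\in\mathcal X\times\mathcal Z$ and observe $f(x_t,z_t)$ with independent $\mathcal N(0,1)$ noise. The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $k$. Let $\mu_t,\sigma_t^2$ be the posterior mean and variance of a zero-mean Gaussian process before round $t$, and let $n_t$ count the queries made before that round. With $\gamma_t$ the maximum information gain, Nguyen et al. (2024) use

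$$\beta_t=\big(B+\sqrt{2(\gamma_t+1+\log1/\delta)}\big)^2,\qquad s_t=\beta_t^{1/2}\sigma_t,\qquad l_t=\mu_t-s_t,\qquad u_t=\mu_t+s_t .$$

Fix $\alpha\in(0,1)$ and a random environment $Z$. VaR, denoted $v_f(x)$, is the lower $\alpha$-quantile of $f(x,Z)$. CVaR is

$$c_f(x)=\min\Big\{\sum_zq_zf(x,z):\ 0\le q_z\le P(Z=z)/\alpha,\ \sum_zq_z=1\Big\}.\tag{1}$$

We write $\rho_f$ for either. Both are monotone in $f$ and commute with increasing affine maps. Let $x_*$ maximize $\rho_f$, and put $\rho_*=\rho_f(x_*)$, $r(x)=\rho_*-\rho_f(x)$ and $R_T=\sum_{t\le T}r(x_t)$.

The environment $z_t$ is any *lacing value* allowed by Nguyen et al. (2021b;a). Its interval contains the VaR interval at level $\alpha$ or, for CVaR, the widest VaR interval at a level at most $\alpha$. We use only the following consequences, the last of which is for VaR:

$$2s_t(x_t,z_t)\ge\rho_{u_t}(x_t)-\rho_{l_t}(x_t),\qquad l_t(x_t,z_t)\le v_{l_t}(x_t),\qquad u_t(x_t,z_t)\ge v_{u_t}(x_t).\tag{2}$$

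**Assumption 2.1** (Finite setting). The sets $\mathcal X,\mathcal Z$ are finite, the kernel matrix is positive definite, and $Z$ has full support. For VaR, $Z$ is uniform and, for each $x$, exactly one $z$ has $f(x,z)=v_f(x)$.

Vanilla BO is the case $|\mathcal Z|=1$.

### 2.2 V-Set and Prior Tasks

Put $a_t=\max\rho_{u_t}-\rho_*$, $b_t=\rho_*-\max\rho_{l_t}$ and $G_t=a_t+b_t$. For $\lambda\in[0,1]$ and finite $\eta\in[1,1/\lambda]$, the V-set $\mathcal V_t$ consists of the inputs satisfying

$$\text{(OC)}\quad\rho_{u_t}(x)\ge\max\rho_{l_t}+\lambda G_t,\qquad\text{(UC)}\quad\rho_{u_t}(x)-\rho_{l_t}(x)\ge G_t/\eta .$$

A *selection* is any rule that picks $x_t\in\mathcal V_t$ without seeing future noise. It may even know $f$. The maximizers of $\rho_{u_t}$ lie in $\mathcal V_t$, and we call the selection that always picks one *UCB*.

A prior task $\tau$ supplies intervals $[\rho_{\hat l_\tau}(x),\rho_{\hat u_\tau}(x)]$. In a set $\mathcal V$, it votes for its *probable local maximizers*

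$$\mathcal P_{\tau|\mathcal V}=\{x\in\mathcal V:\rho_{\hat u_\tau}(x)\ge\sup\nolimits_{\mathcal V}\rho_{\hat l_\tau}\}.$$

Meta-VBO queries the member of $\mathcal V_t$ with the most votes and breaks ties by $\rho_{u_t}$. Its recommended setting is $\lambda=0$, $\eta=1$.

## 3 What a Selection Can Change

### 3.1 A Fixed Task

Define the offset

$$D(x,z)=|f(x,z)-v_f(x)|\ \text{ for VaR},\qquad D(x,z)=(f(x,z)-v_f(x))_+\ \text{ for CVaR}.$$

Note that $\rho_{f\pm D}=\rho_f$. We show in App. A that a risk interval of half-width $h$ forces the environments to half-widths $h+D$, whichever lacing values are used. For VaR, this resembles the allocation in thresholding bandits (Locatelli et al., 2016). It yields the following theorem (proved in App. B).

**Theorem 3.1.** *Under Assumption 2.1, for all $\lambda,\eta$ and every selection, almost surely, each $x$ with $r(x)>0$ satisfies*

$$n_T(x,z)\sim\frac{\beta_T}{(r(x)+D(x,z))^2}\ \ \forall z,\qquad\rho_{u_T}(x)\to\rho_*,\qquad\rho_{l_T}(x)\to\rho_*-2r(x).$$

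*In particular, $R_T/\beta_T\to\sum_{x:r(x)>0}\sum_zr(x)(r(x)+D(x,z))^{-2}$, whatever the prior tasks.*

The growth of $\beta_t$ is what erases earlier choices, and it is only logarithmic. We therefore turn to the regime in which $\beta_t$ is effectively constant while the inputs are being separated.

### 3.2 Small Gaps

At horizon $T$, let the task be $f=\sqrt{\beta_T/T}\,\varphi$, where $\varphi$ is fixed and $\rho_\varphi$ is not constant. In this subsection, $r$ and $D$ refer to $\varphi$. We couple all runs by letting the $i$-th query of a pair always receive the same noise. Without this coupling, the conclusions hold in probability. Define

$$H_\lambda(r,g)=\inf_{g'\ge g}\max\{g',\,r-(1-2\lambda)g'\},\qquad\text{so that}\quad H_0(r,g)=\max\{g,r/2\}.$$

A prior task has *shortlist* $\mathcal S$, where $\emptyset\ne\mathcal S\subsetneq\mathcal X$, if its intervals on $\mathcal S$ lie strictly above all its other intervals and those others overlap pairwise. A prior task with disjoint intervals thus has the shortlist consisting of all inputs but its last choice. We call such a task *perfect* if it ranks the inputs as $\rho_\varphi$ does. When $\rho_\varphi$ has distinct values, a well-sampled copy of $\varphi$ is perfect.

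**Theorem 3.2.** *Let Assumption 2.1 hold and $\eta=1$. For every selection, almost surely, every limit point of $(n_T(x,z)/T)_{x,z}$ has the form $(h(x)+D(x,z))^{-2}$. With $g=h(x_*)$,*

$$H_\lambda(r(x),g)\le h(x)\le r(x)+g,\qquad\sum_{x,z}(h(x)+D(x,z))^{-2}=1.\tag{3}$$

*(a) For UCB, $h=r+g_0$, where $g_0$ solves the equation in (3). Every selection has $g\ge g_0$.*

*(b) For meta-VBO with one or more prior tasks sharing a shortlist $\mathcal S$, we have $h=H_\lambda(r,g)$ on $\mathcal S$ and $h=r+g$ elsewhere. This determines the limit uniquely.*

By (a), no selection queries $x_*$ more often than UCB, to first order. By (b), the ranking inside the shortlist is irrelevant. For $\lambda=0$, the shortlisted inputs keep a common width until their intervals separate from that of $x_*$. This is successive elimination (Even-Dar et al., 2006).

The mechanism is as follows. The V-set keeps demanding queries outside the shortlist, and the prior tasks grant them only when no shortlisted input is left in $\mathcal V_t$. So each shortlisted input is queried as often as the V-set permits.

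To state the resulting range of regrets, let

$$\psi(w)=\begin{cases}(w^2-1)/w,&w\ge1,\\(w^2-1)(1-w)/w,&0<w<1,\end{cases}\qquad c_\star=\inf\{\mathbb EW^2:\ \mathbb E\psi(W)\ge0\},$$

where $W$ ranges over positive random variables with finite support.

**Theorem 3.3.** *In the setting of Theorem 3.2, every selection satisfies, almost surely,*

$$c_\star\le\liminf_T\frac{R_T}{R_T^{\rm UCB}}\le\limsup_T\frac{R_T}{R_T^{\rm UCB}}\le(3-2\lambda)^2,$$

*and $0.79\le c_\star\le80/101$. Over all instances, the upper constant is sharp for meta-VBO with one perfect prior task. For $\lambda=0$, the lower constant is sharp for meta-VBO with one prior task.*

Both theorems are proved in App. C.

*Remark* 3.4 (Relation to experiments). Nguyen et al. (2024) observe that useful prior tasks improve the *recommended input* at finite budgets. Our statements concern the queries and their cumulative regret in the limit, so there is no conflict.

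### 3.3 Continuous Domains

On a finite domain, correlations between inputs eventually become negligible. We now show that the conclusion of Theorem 3.1 has a counterpart when they persist. Consider vanilla BO on $\mathcal X=[0,1]^d$ with the Matérn kernel

$$k(x,x')=(2\pi)^{-d}\int\hat k(\xi)e^{i\xi\cdot(x-x')}d\xi,\qquad\hat k(\xi)=A(c_0+|\xi|^2)^{-p/2},\qquad p=2\nu+d.$$

Assume $\theta\triangleq d/(2\nu)<1$, the range in which the known V-set regret bound is sublinear. Put $J=(2\pi)^{-d}\int(1+|\xi|^p)^{-1}d\xi$ and $c_k=A^\theta J^{1+\theta}$.

**Theorem 3.5.** *Suppose the maximizers of $f$ form a Lebesgue-null set. For all $\lambda,\eta$ and every selection, almost surely, $u_T\to\max f$ and $l_T\to2f-\max f$ in $L^1(\mathcal X)$. Moreover, every closed cube $Q\subset\mathcal X$ on which $r>0$ satisfies*

$$n_T(Q)\sim c_k\,\beta_T^{1+\theta}\int_Qr(x)^{-2-2\theta}dx .$$

**Theorem 3.6.** *Suppose also that $r(x)\asymp|x-x_*|^2$ on $\mathcal X$ and $d>\nu(\nu-2)$. Let $m=2+2\theta-d/2$ and $a_*=T^{-(1-\theta)/m}$. For every selection, almost surely,*

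$$R_T\asymp T^\theta\int_{a_*}^1a^{-m}\,da .$$

The proofs are in Apps. D and E. In Theorem 3.6, $R_T\gtrsim Ta_*$, which is polynomially larger than the minimax order $T^{(\nu+d)/(2\nu+d)}$ (Scarlett et al., 2017). This holds for every such $f$, even if the selection knows $f$.

### 3.4 What a Finished Run Passes On

**Corollary 3.7.** *Let a prior task $\tau$ supply the band left by $T$ rounds of any selection on a fixed $f_\tau$. Almost surely:*

*(a) Under Assumption 2.1, for all large $T$, $\mathcal P_{\tau|\mathcal V}=\mathcal V$ for every $\mathcal V$ that contains no global maximizer of $\rho_{f_\tau}$.*

*(b) In the setting of Theorem 3.5, for each $\varepsilon>0$, the volume of $\mathcal V\setminus\mathcal P_{\tau|\mathcal V}$ tends to zero uniformly over measurable $\mathcal V\subset\{f_\tau\le\max f_\tau-\varepsilon\}$.*

*Proof.* For large $T$, the lower bounds are below the true values (Lemma A.1 and App. E.1). So on $\mathcal V$ they stay a fixed distance below the maximum. The upper bounds converge to the maximum by Theorems 3.1 and 3.5. ∎

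Thus, the vote cannot distinguish a secondary peak from a valley. The posterior mean is consistent, so the loss comes from reusing the band that drove the run.

## 4 Examples

Take three inputs, $|\mathcal Z|=1$, $\lambda=0$ and $\eta=1$. Let the gaps be $0$, $2\sqrt2$ and $r_3$, in units of $\sqrt{\beta_T/T}$. Solving (3) and letting $r_3\to\infty$ gives:

| Prior task | Share of queries at the second input | Regret relative to UCB |
|---|---|---|
| None | $(2-\sqrt3)/4\approx6.7\%$ | $1$ |
| Shortlist $\{x_*\}$ | $(2-\sqrt3)/4$ | $1$ |
| Negated task | $1/2$ | $4+2\sqrt3\approx7.46$ |
| Perfect task | $1/2$ | $4+2\sqrt3$ |

Here, the perfect task is exactly as harmful as the negated one.

For a Matérn-5/2 kernel in $d=2$, Theorem 3.6 gives $R_T\asymp T^{2/3}$ for every set of prior tasks. The minimax exponent is $9/14$.

## 5 Conclusion

On finite domains, the freedom in the V-set has no first-order effect on a fixed task. With small gaps and the recommended setting, it can save at most 21% of the regret and can multiply the regret by nine. We have not treated $\eta>1$ in the small-gap regime, scalings between the two regimes, VaR with non-uniform environments, or risk measures on continuous domains.

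## A The Profile of the Environment Queries

We treat both finite regimes by writing $f=\kappa_T\varphi$, with $\kappa_T=1$ or $\kappa_T=\sqrt{\beta_T/T}$. In Apps. A and B, $r$ and $D$ refer to $f$. A statement about *late rounds* has errors $o(1)$ that vanish as $t\to\infty$, uniformly in the horizon. Note that $\beta_t$ is nondecreasing and $\beta_t\sim|\mathcal X||\mathcal Z|\log t$.

**Lemma A.1.** *There are constants $c,C>0$ and, almost surely, a sequence $\varepsilon_t\to0$ such that, for all selections and horizons,*

$$\frac{\beta_t}{n_t+C}\le s_t^2\le\frac{\beta_t}{n_t+c},\qquad|\mu_t-f|\le\varepsilon_ts_t .$$

*Moreover, $0\le a_t,b_t\le O(\sqrt{\beta_t/t})+o(\kappa_T)$ in late rounds.*

*Proof.* Let $K$ be the kernel matrix, and choose $cI\preceq K^{-1}\preceq CI$. The posterior covariance is $(K^{-1}+\operatorname{diag}n_t)^{-1}$, which gives the first claim.

The error $e=\mu_t-f$ solves $(K^{-1}+\operatorname{diag}n_t)e=W_t-K^{-1}f$, where $W_t$ sums the noise at each pair. The law of the iterated logarithm gives $|W_t|\le o(\sqrt{\beta_t})\sqrt{n_t}$. Taking the inner product with $e$ and using Cauchy–Schwarz yields $\sum(n_t+c)e^2=o(\beta_t)$. This is the second claim, and it implies $a_t,b_t\ge0$ in late rounds.

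Some pair is queried $\Omega(t)$ times in $[t/2,t]$. At the last such round $t'$, UC and (2) give $G_{t'}=O(\sqrt{\beta_t/t})$. Since $s_t\le(1+o(1))s_{t'}$, there is $\varepsilon=o(1)$ with

$$u_t\le u_{t'}+\varepsilon(u_{t'}-\min f),\qquad l_t\ge l_{t'}-\varepsilon(\max f-l_{t'}).$$

The right sides are increasing affine images of $u_{t'}$ and $l_{t'}$. Applying $\rho$ proves the last claim. ∎

If $t$ is the last query of a pair before round $t'$, Lemma A.1 gives, at that pair,

$$s_{t'}^{-2}\le(\beta_t/\beta_{t'})\,s_t^{-2}+(C+1)/\beta_{t'} .\tag{4}$$

A pair that has not been queried since a fixed round has $s_{t'}\to\infty$. Together, these facts give:

**(P)** If $H=O(1)$ and $s_t\ge(1-o(1))H$ at every late query of a pair, then the same bound holds at that pair in all late rounds.

**Lemma A.2.** *Fix $x$. Let $0<h=O(\kappa_T)$ and rounds $t^*\le\bar t$ depend on $T$, with $t^*\to\infty$. Suppose that*

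*(i) every late query of $x$ up to round $\bar t$ has $\rho_{u_t}(x)-\rho_f(x)\ge(1-o(1))h$;*

*(ii) $\rho_{u_{t^*}}(x)-\rho_f(x)\le(1+o(1))h$ and $\beta_{t^*}\sim\beta_{\bar t}$.*

*Then $s_{\bar t}(x,z)\sim h+D(x,z)$ for every $z$.*

*Proof.* We suppress $x$ and write $v=v_f(x)$. Call $z$ *low* if $f(z)\le v$ and *high* otherwise.

*Step 1: $s_t\ge(1-o(1))(h+D)$ in late rounds up to $\bar t$.* For VaR, a query of a low $z$ has $u_t(z)\ge v_{u_t}\ge v+(1-o(1))h$, which gives the bound at that query.

For CVaR, let $q$ attain (1) for $f$. Then

$$\rho_{u_t}-\rho_f\le(1+\varepsilon_t)\sum_zq_zs_t(z),\qquad\rho_f-\rho_{l_t}\ge(1-\varepsilon_t)\sum_zq_zs_t(z).$$

By (i), the risk interval at a query has width at least $(2-o(1))h$. By (2), $s_t(z_t)\ge(1-o(1))h$. This is the bound for low $z$, where $D=0$.

In both cases, (P) extends the bound to all late rounds for low $z$. These have total mass at least $\alpha$, so $v_{l_t}\le v-(1-o(1))h$. A query of a high $z$ has $l_t(z)\le v_{l_t}$, which gives the bound at that query. Apply (P) again.

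*Step 2: a round with a symmetric interval.* By (ii) and monotonicity, some $z_0$ has $s_{t^*}(z_0)\le(1+o(1))h$. Let $t$ be its last query before $t^*$. Then $t\to\infty$, since $n_{t^*}(z_0)\to\infty$. Step 1 and (4) force $\beta_t\sim\beta_{t^*}$ and $s_t(z_0)\sim h$.

By (2), the risk interval in round $t$ has width at most $(2+o(1))h$. By Step 1, it extends at least $(1-o(1))h$ on each side of $\rho_f$. Hence,

$$\rho_{u_t}=\rho_f+(1+o(1))h,\qquad\rho_{l_t}=\rho_f-(1+o(1))h.\tag{5}$$

*Step 3: $s_t\le(1+o(1))(h+D)$ in this round.* For VaR, let $v$ be the $j$-th smallest value of $f$. Every nonzero $D$ is $\Omega(h)$, so Step 1 and (5) give $u_t(z)>v_{u_t}$ for all high $z$. At least $j$ environments have $u_t\le v_{u_t}$, so all $j$ low ones do. By (5), they satisfy the bound. Symmetrically, $f(z)<v$ implies $l_t(z)<v_{l_t}$. So all $|\mathcal Z|-j+1$ environments with $f(z)\ge v$ have $l_t(z)\ge v_{l_t}$ and satisfy the bound.

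For CVaR, put $\bar f=\min(f,v)$, so that $\rho_{\bar f}=\rho_f$, and fix $z$. Since $P(f<v)<\alpha\le P(f\le v)$, some $q$ attains (1) for $\bar f$, has $q_z>0$, and is supported on $z$ and the low environments. It can be chosen independently of $T$. By Step 1,

$$\rho_{l_t}\le\sum_{z'}q_{z'}l_t(z')\le\rho_f-(1-q_z)(1-o(1))h-q_z\big(\bar f(z)-l_t(z)\big).$$

By (5), $\bar f(z)-l_t(z)\le(1+o(1))h$. As $f-\bar f=D$, the bound follows.

Finally, $s_{\bar t}\le\sqrt{\beta_{\bar t}/\beta_t}\,s_t=(1+o(1))s_t$, and Step 1 gives the matching lower bound. ∎

## B Proof of Theorem 3.1

By Lemma A.1, $a_t,b_t\to0$. Fix $x$ with $r(x)>0$. By OC, each query of $x$ has $\rho_{u_t}(x)\ge\rho_*-b_t$. Also, $\rho_{u_T}(x)\le\rho_*+a_T$. So Lemma A.2 applies with $h=r(x)$ and $t^*=\bar t=T$, and gives $s_T(x,\cdot)\to r(x)+D(x,\cdot)$. The counts follow from Lemma A.1. The limits of the bounds follow from $\rho_{f\pm D}=\rho_f$. ∎

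## C Proofs of Theorems 3.2 and 3.3

Here $r$ and $D$ refer to $\varphi$, and $\kappa_T=\sqrt{\beta_T/T}$.

### C.1 The Limit Flow

Fix $x$ and $y\in(0,1]$, and let $\bar t=\lfloor yT\rfloor$. Choose $t_0$ such that $\varepsilon_t\le1/2$ for $t\ge t_0$. Let $h$ be the minimum of $\rho_{u_t}(x)-\rho_f(x)$ over $[t_0,\bar t]$, attained at $t^*$. Lemma A.1 gives

$$\tfrac12\sqrt{\beta_{t^*}/(t^*+C)}\le h=O(\kappa_T).$$

Thus $t^*\ge T^{1-o(1)}$, and Lemma A.2 applies.

By Arzelà–Ascoli, every subsequence has a further subsequence along which the maps $y\mapsto n_{\lfloor yT\rfloor}(x,z)/T$ converge uniformly to continuous limits. By Lemmas A.1 and A.2, the limits equal $(h_y(x)+D(x,z))^{-2}$ for some finite $h_y(x)$. Some $z$ has $D(x,z)=0$, so $h_y(x)$ is continuous, nonincreasing in $y$, and at least $y^{-1/2}$.

The risk intervals, divided by $\kappa_T$, therefore converge to $\rho_\varphi\pm h_y$, locally uniformly in $y>0$. In the same units, $a_t$, $b_t$ and $G_t/2$ converge to

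$$a_y=\max(h_y-r),\qquad b_y=\min(h_y+r),\qquad g_y=(a_y+b_y)/2 .$$

The function $g_y$ is continuous and nonincreasing, and it diverges as $y\to0$.

### C.2 Proof of Theorem 3.2

Call $x$ *active* at $y$ if $y$ is the first time at which $h(x)$ takes the value $h_y(x)$. Then $x$ is queried in rounds $t$ with $t/T\to y$. So OC and UC give

$$h_y(x)\ge\max\{g_y,\ r(x)-b_y+2\lambda g_y\}.\tag{6}$$

For any $y$, there is an active time $y'\le y$ with $h_{y'}(x)=h_y(x)$. Hence $h_y(x)\ge g_{y'}\ge g_y$ for all $x$, and so $b_y\ge g_y$. As $b_y\le h_y(x_*)\le a_y$ and $a_y+b_y=2g_y$, we obtain

$$a_y=b_y=g_y=h_y(x_*).$$

This gives $h_y\le r+g_y$. Applying (6) at $y'$ gives $h_y\ge H_\lambda(r,g_y)$. Taking $y=1$ proves (3).

(a) Suppose $x$ is queried only when it maximizes $\rho_{u_t}$. Then $h_y(x)=r(x)+g_{y'}\ge r(x)+g_y$, so $h_y(x)=r(x)+g_y$ for all $y$. For UCB, this covers every $x$. For any selection, (3) gives $\sum(r+g+D)^{-2}\le1$, so $g\ge g_0$.

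(b) If $\mathcal V_t$ meets $\mathcal S$, all votes go to members of $\mathcal S$. Otherwise, all members of $\mathcal V_t$ tie and a maximizer of $\rho_{u_t}$ is queried. By the argument for (a), $h_y=r+g_y$ outside $\mathcal S$.

Given $g'\ge g_1$, let $y$ be the first time with $g_y=g'$. The inputs outside $\mathcal S$ are active at $y$, so $\mathcal V_t\cap\mathcal S=\emptyset$ in some rounds with $t/T\to y$. Each $x\in\mathcal S$ violates OC or UC in these rounds, so

$$h_1(x)\le h_y(x)\le\max\{g',\ r(x)-(1-2\lambda)g'\}.$$

Taking the infimum over $g'$ proves the formula. The sum in (3) is then strictly decreasing in $g$, which gives uniqueness. ∎

### C.3 Proof of Theorem 3.3

Along a convergent subsequence, $R_T/\sqrt{T\beta_T}\to\sum r(h+D)^{-2}$. Put

$$n^0=(r+g_0+D)^{-2},\qquad w=\frac{r+g_0+D}{h+D}.$$

The limiting ratio of regrets is the mean of $w^2$ under weights proportional to $rn^0$.

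*Upper bound.* We have $r+g'=[r-(1-2\lambda)g']+(2-2\lambda)g'$. So $H_\lambda(r,g)\ge(r+g)/(3-2\lambda)$. Together with $g\ge g_0$, this gives $w\le3-2\lambda$.

*Lower bound.* If $g=g_0$, then (3) forces $w\equiv1$. Otherwise, let $\Delta=g-g_0>0$. Recall that $g\le h\le r+g$. Hence $w>1$ implies $r/\Delta\ge w$, and $w<1$ implies $r/\Delta\le w/(1-w)$. In all cases, $w^2-1\le(r/\Delta)\psi(w)$. Therefore,

$$0=\sum n^0(w^2-1)\le\Delta^{-1}\sum rn^0\psi(w),$$

and the ratio is at least $c_\star$.

*The value of $c_\star$.* The inequality $w^2-1.68\,\psi(w)\ge0.79$ amounts to

$$w^3-1.68w^2-0.79w+1.68\ge0\quad(w\ge1),$$
$$2.68w^3-1.68w^2-2.47w+1.68\ge0\quad(w<1).$$

Each cubic has one positive critical point, near $1.3196$ and $0.8013$ respectively. The values there exceed $0.009$ and $0.0009$. So $c_\star\ge0.79$. Taking $W=4/3$ with probability $27/202$ and $W=4/5$ otherwise gives $\mathbb E\psi(W)=0$ and $\mathbb EW^2=80/101$.

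*Sharpness of the upper bound.* The case $\lambda=1$ is trivial, so let $\lambda<1$ and $|\mathcal Z|=1$. Take $M$ inputs with distinct gaps in $[0,1/M]$, one with gap $r_1=(2-2\lambda)\sqrt M$, and one with gap $M$. Use a perfect prior task. As $M\to\infty$, (3) gives $g\sim g_0\sim\sqrt M$, and $H_\lambda(r_1,g)\sim\sqrt M$.

The input with gap $r_1$ contributes $(1+o(1))r_1/M$ to the regret of meta-VBO. It contributes $(1+o(1))r_1/((3-2\lambda)^2M)$ to that of UCB. All other inputs together contribute $O(1/M)$, which is negligible.

*Sharpness of the lower bound.* Let $\lambda=0$, and take a feasible $W$ with $\mathbb EW^2<1$. After renormalization, none of the following operations increases $\mathbb EW^2$ or destroys feasibility:

1. Delete the mass at $1$.
2. Replace a mass $\pi$ at $w>2$ by the mass $\pi\psi(w)/\psi(2)$ at $2$. (Both $\psi$ and $w^2/\psi$ increase on $[2,\infty)$.)
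3. Delete mass above $1$ until $\mathbb E\psi(W)=0$.

So we may assume that $W$ takes values $w_i\in(0,2]\setminus\{1\}$ with probabilities $\pi_i$, and that $\sum\pi_i\psi(w_i)=0$. Put $r_i=w_i$ if $w_i>1$ and $r_i=w_i/(1-w_i)$ otherwise. Choose $m_i\propto\pi_ir_i$ with $\sum m_i/r_i^2=1$. Then also $\sum m_iw_i^2/r_i^2=1$.

Take $|\mathcal Z|=1$, one optimal input, and $\lfloor Mm_i\rfloor$ inputs with gap $r_i\sqrt M$ for each $i$. Let $\mathcal S$ consist of the optimal input and the groups with $w_i>1$. A well-sampled positive multiple of the indicator of $\mathcal S$ is a prior task with this shortlist. The two identities above show that $g_0/\sqrt M\to0$ and $g/\sqrt M\to1$. So the ratio tends to

$$\frac{\sum m_iw_i^2/r_i}{\sum m_i/r_i}=\mathbb EW^2.\qquad∎$$

## D Sharp Local Bounds for Matérn Kernels

For a finite multiset $\Xi$, let $\sigma_\Xi^2$ be the posterior variance and $L(\Xi)=\log\det(I+K_\Xi)$. The function $L$ is subadditive. Discarding data increases variances, so the chain rule gives, for any subset $\Xi$ of the queries,

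$$\sum_{x_t\in\Xi}\log(1+\sigma_t^2(x_t))\le L(\Xi).\tag{7}$$

For a cube $Q$ of side $\ell\le2$, put $V_Q(n)=(c_k|Q|/n)^{1/(1+\theta)}$. Its inverse is $N_Q(\omega)=c_k|Q|\omega^{-1-\theta}$. Fix $\zeta\in(0,1)$, and call $(Q,n)$ *resolved* if $n\ell^{2\nu}\ge n^\zeta$. The constants below are those of classical eigenvalue asymptotics (Widom, 1963). We need them for arbitrary designs.

**Lemma D.1.** *As $n\to\infty$, uniformly over resolved $(Q,n)$ and designs $\Xi$ with at most $n$ points in $Q$:*

*(a) the mean of $\sigma_\Xi^{-2}$ over a subcube of volume $(1-o(1))|Q|$ is at most $(1+o(1))/V_Q(n)$;*

*(b) $L(\Xi\cap Q)\le(1+o(1))\int_0^nV_Q=(1+o(1))(1+1/\theta)\,nV_Q(n)$.*

*Proof.* Put $\varrho=n/|Q|$ and $h=(A\varrho)^{-1/p}$. Then $V_Q(n)=J/(\varrho h^d)$. Also, $\ell/h=(An\ell^{2\nu})^{1/p}$ grows at least like a power of $n$.

(a) The posterior covariance is the reproducing kernel of the squared norm $\|g\|_k^2+\sum_\Xi g^2$. Hence $\sigma_\Xi^{-2}(x)\le\|g\|_k^2+\sum_\Xi g^2$ whenever $g(x)=1$. By the equality case of Cauchy–Schwarz and density, there is $\chi\in C_c^\infty$ with

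$$\chi(0)=1,\qquad(2\pi)^{-d}\int(1+|\xi|^p)|\hat\chi|^2\le(1+\varepsilon)/J .$$

Take $g_x=\chi((\cdot-x)/h)$. Scaling gives $\|g_x\|_k^2\sim\varrho h^d(2\pi)^{-d}\int|\xi|^p|\hat\chi|^2$. On a subcube of volume $(1-o(1))|Q|$, every $g_x$ is supported in $Q$. By Fubini, the mean of $\sum_\Xi g_x^2$ over that subcube is at most $(1+o(1))\varrho h^d\|\chi\|_2^2$. Add the two terms and let $\varepsilon\to0$.

(b) Periodize $k$ with period $\ell'=(1+\varepsilon)\ell$. By Poisson summation,

$$k^{\rm per}(x,x')=\ell'^{-d}\sum_{j\in\mathbb Z^d}\hat k(\xi_j)e^{i\xi_j\cdot(x-x')},\qquad\xi_j=2\pi j/\ell'.$$

Let $K^{\rm per}$ be its matrix on $\Xi\cap Q$. Hadamard's inequality in this Fourier basis gives

$$\log\det(I+K^{\rm per})\le O(\log n)+\sum_{j\ne0}\log(1+|h\xi_j|^{-p})\sim(\ell'/h)^d\,\frac pd\,J .$$

The last step is a Riemann sum followed by radial integration by parts. The right side equals $(1+\varepsilon)^d(1+1/\theta)nV_Q(n)$.

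It remains to treat $E=K^{\rm per}-K_{\Xi\cap Q}$. At a displacement $u\ne0$, the derivatives of order $i$ of the Matérn kernel are $O(|u|^{-i}e^{-c|u|})$. On $Q\times Q$, every term of $k^{\rm per}-k$ has displacement at least $\varepsilon\ell$. So the derivatives of order $i$ of this difference are $O_{i,\varepsilon}(\ell^{-i-d})$.

Split $Q$ into $M^d$ subcubes, where $M=\lceil\sqrt{\ell/h}\,\rceil$. On each, Taylor expand in the first argument to a large fixed order $i$. This writes $E$ as a matrix of rank $O(M^d)$ plus a matrix with entries $O(\ell^{-d}M^{-i})\le n^{-2}$. Since $\|E\|$ is polynomial in $n$,

$$\log\det(I+|E|)=O(M^d\log n)=o((\ell/h)^d).$$

Finally, $K_{\Xi\cap Q}\preceq K^{\rm per}+|E|$, and $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. Let $\varepsilon\to0$. ∎

We record three consequences. In the first two, $\omega\le1$, $N_Q(\omega)\to\infty$, and $(Q,N_Q(\omega))$ is resolved.

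**(F1)** If $\sigma_t^2\le\omega$ on $Q$, then $n_t(Q)\ge(1-o(1))N_Q(\omega)$. This follows from (a).

**(F2)** Only $O(N_Q(\omega))$ queries in $Q$ have $\sigma_t^2(x_t)\ge\omega$. Indeed, if there are $n\ge N_Q(\omega)$ of them, then (7) and (b) give $\log(1+\omega)=O(V_Q(n))$.

**(F3)** $\beta_t\sim2\gamma_t\sim\int_0^tV_{\mathcal X}$, a constant times $t^{\theta/(1+\theta)}$. The upper bound is (b). For the lower bound, repeatedly query a point of maximum variance and apply (a) and (7).

## E Proofs of Theorems 3.5 and 3.6

### E.1 The Band Is Centered

We use the self-normalized bound of Abbasi-Yadkori (2012). For adaptive queries, with probability at least $1-\delta'$, for all $t$ and $x$,

$$|\mu_t(x)-f(x)|\le\big(B+\sqrt{L_t+2\log(1/\delta')}\big)\sigma_t(x),\tag{8}$$

where $L_t\le2\gamma_t$ is $L$ of the queries before round $t$. Almost surely, (8) holds for some $\delta'>0$. As $\gamma_t\to\infty$, it follows that $l_t-o(1)\le f\le u_t+o(1)$ uniformly. Then OC, UC, (7) and (F3) give

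$$G_t\le2\eta s_t(x_t),\qquad r(x_t)\le(2\eta+2)s_t(x_t)+o(1),\qquad\sum_{t\le T}s_t(x_t)^2=O(\beta_T^2)=o(T).\tag{9}$$

In particular, $R_T=o(T)$.

As in Iwazaki (2025), the concentration of the queries lowers their information gain. Partition $\mathcal X$ into cubes so small that those whose closures contain a maximizer have total volume at most $\varepsilon$. The other cubes receive $o(t)$ queries. Subadditivity, Lemma D.1(b) and Hölder's inequality give

$$L_t\le C\sum_Q|Q|^{\frac1{1+\theta}}\big(n_t(Q)+\sqrt t\big)^{\frac\theta{1+\theta}}\le C\big(\varepsilon^{\frac1{1+\theta}}+o(1)\big)\,t^{\frac\theta{1+\theta}} .$$

So $L_t=o(\beta_t)$, and (8) improves to $|\mu_t-f|\le o(1)s_t$. For large $t$, the band therefore contains $f$, the additive $o(1)$ in (9) can be dropped, and

$$(1-o(1))s_t\le r+a_t\quad\text{on }\mathcal X.\tag{10}$$

### E.2 Proof of Theorem 3.5

Fix $\varepsilon>0$. By (9), some $t'\in[(1-\varepsilon)t,t]$ has $a_{t'}=o(1)$. Apply (10) at $t'$, use $s_t\le\sqrt{\beta_t/\beta_{t'}}\,s_{t'}$ and (F3), and let $\varepsilon\to0$. This gives the first statement below. It implies $b_t\le2s_t(x_*)\to0$, so OC gives the second:

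$$s_t\le r+o(1)\ \text{ uniformly on }\mathcal X,\qquad s_t(x_t)\ge r(x_t)-o(1).\tag{11}$$

Fix a cube $Q$ on which $0<r_-\le r\le r_+$. Put $\vartheta=(r_-/r_+)^2$, $\omega=r_+^2/\beta_T$ and $y=n_T(Q)/N_Q(\omega)$. By (11) and (F1), $y\ge1-o(1)$.

For the converse, we compare the information that the queries must collect with the most they can collect, in the spirit of Wynn (1970). Let the $j$-th query in $Q$ occur in round $t<T$. By (11) and Lemma D.1(a), as $j\to\infty$,

$$\sigma_t^2(x_t)\ge(1-o(1))r_-^2/\beta_t,\qquad V_Q(j)\le(1+o(1))r_+^2/\beta_t .$$

Hence $\sigma_t^2(x_t)\ge(\vartheta-o(1))\max\{V_Q(j),\omega\}$. Summing with (7) and Lemma D.1(b) gives

$$(\vartheta-o(1))\int_0^{n_T(Q)}\max\{V_Q,\omega\}\le\int_0^{n_T(Q)}V_Q .$$

For $y\ge1$, this reads

$$(\vartheta-o(1))\,\frac{1+\theta y}{(1+\theta)\,y^{\theta/(1+\theta)}}\le1 .$$

The fraction increases strictly from $1$ to $\infty$ on $[1,\infty)$. So $\limsup y\le Y(\vartheta)$, where $Y(\vartheta)\to1$ as $\vartheta\to1$. Subdividing $Q$ into small cubes proves the formula for $n_T(Q)$.

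Next, Lemma D.1(a) and Jensen's inequality show that the mean of $s_T$ over $Q$ is at least $(Y(\vartheta)^{-1/(2+2\theta)}-o(1))r_+$. Finitely many cubes with disjoint interiors and with $\vartheta$ arbitrarily close to $1$ cover all but an arbitrarily small volume of $\mathcal X$. So $\liminf\int s_T\ge\int r$. With (11), this gives $s_T\to r$ in $L^1$. Since $\mu_T\to f$ uniformly, the limits of $u_T$ and $l_T$ follow. ∎

### E.3 Proof of Theorem 3.6

The hypothesis $d>\nu(\nu-2)$ says $\nu-2<2\theta$, so $m=2-\theta(\nu-2)>0$. For $a=4^{-j}$, consider the shell

$$\{x\in\mathcal X:\ 2^{-j-1}<|x-x_*|_\infty\le2^{-j}\}.$$

On it, $r\asymp a$. It lies in a cube of side $\asymp\sqrt a$ and, for $j\ge1$, contains such a cube. For these cubes and $\omega\asymp a^2/\beta_T$, we have

$$N_Q(\omega)\asymp T^\theta a^{-m},\qquad N_Q(\omega)\,\ell^{2\nu}\asymp(a^{\nu-2}\beta_T)^{1+\theta}.$$

The inequality $(\nu-2)(1-\theta)/m<\theta/(1+\theta)$ is equivalent to $\nu-2<2\theta$. So, for some fixed $\zeta$, all these cubes are resolved when $a\gtrsim a_*$. Note also that $T^\theta a_*^{-m}=T$.

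*Upper bound.* By (9), each late query in the shell has $\sigma_t^2(x_t)\gtrsim a^2/\beta_T$. By (F2), there are $O(T^\theta a^{-m})$ of them. Summing over shells gives

$$R_T\lesssim Ta_*+\sum_{a\ge a_*}T^\theta a^{1-m},$$

which has the stated order.

*Lower bound.* Suppose that $a_t\ge\Lambda a_*$ throughout $[T/2,T]$. By (9), all these queries have $s_t(x_t)\gtrsim\max\{r(x_t),\Lambda a_*\}$. Apply (F2) to the shells with $a\ge\Lambda a_*$ and to the cube inside them. This bounds the number of these queries by $C\Lambda^{-m}T$, with $C$ independent of $\Lambda$. For a large constant $\Lambda$, that is less than $T/2$, a contradiction.

So some $t\in[T/2,T]$ has $a_t=O(a_*)$. By (10), $\sigma_t^2\lesssim a^2/\beta_T$ on every shell with $a\ge a_*$. By (F1), each such shell with $j\ge1$ holds $\Omega(T^\theta a^{-m})$ queries, each of regret $\asymp a$. Summing over these shells completes the proof. ∎
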